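# Worst-Case Limits of Error Tubes in Nonlinear Reduced-Order Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control with a reduced-order model (ROM) tightens constraints by a tube that contains the reduction error. We ask how much a different or larger ROM can shrink the tube of Alora et al. for spectral submanifolds (SSMs). We study worst-case open-loop prediction from rest for undisturbed single-input plants with one slow mode and uniformly stable SSM tubes. The slow and fast decay rates are at least $\alpha$ and $\beta$, the nonlinearity is smooth and $L$-Lipschitz, and $\beta\ge\alpha+4L$. For $L>\alpha$ and every $k$, we construct a plant with $k+4$ states on which every ROM of order $k$ eventually incurs almost $1-L/\beta$ times the error certified for the one-state SSM model, even with sampled inputs. Allowing arbitrary bounded inputs, we then determine the minimax error in the slow state, up to absolute constants, for every order and every horizon $T\ge5/\beta$. The order needed to shrink the tube by a large fixed factor stays bounded in $T$ if $L<\alpha$, grows linearly if $L=\alpha$, and grows like $e^{2(L-\alpha)T}$ if $L>\alpha$.

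## I. INTRODUCTION

Model predictive control (MPC) of flexible structures, flows and soft robots usually plans with a ROM, and has to back off from the constraints by the prediction error of that model. Alora et al. [1] bound this error for ROMs on an SSM [2] by two scalar differential equations. Their bounds stay finite for all time when the manifold attracts and the dynamics on it contract, even if the full system does not contract. Since the bounds use only a few Lipschitz constants, one might expect a sharper analysis or a few more states to shrink them substantially. This paper determines, in the worst case, when that is possible and how many states it takes.

**Statement of Contributions**: We compare the SSM model with all nonlinear, time-varying ROMs of a given order, each designed with full knowledge of the plant. The setting, detailed in Section II, is prediction of one slow state from rest, with one input, no disturbance, uniformly stable SSM tubes and $\beta\ge\alpha+4L$.

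(i) For $L\ge\alpha$, we show that the worst-case steady-state tube of [1] is optimal among ROMs of any fixed order, up to a factor $1-L/\beta$ that tends to one with the spectral gap (Theorems 1 and 2). For $L>\alpha$, this holds with a real spectrum, with sampled inputs, and against ROMs that discard only four states.

(ii) For arbitrary bounded inputs, we show that the minimax error at order $k$ and horizon $T\ge5/\beta$ is within absolute constants of $e_k(T)$, where
$$\dot e_k=-\alpha e_k+L\min\Big\{\sigma,\sqrt{e_k^2+\sigma^2/k}\Big\},\qquad e_k(0)=0, \tag{1}$$
and $\sigma$ is the input gain divided by $\beta$ (Theorem 3). For $k=1$, this has the form of the tube equation in [1].

(iii) We deduce how the necessary order grows with the horizon, including the exact exponent above the threshold $L=\alpha$ (Corollary 1).

**Related Work**: Error bounds for reduced-order MPC of linear systems appear in [3]–[5]. For nonlinear systems, the closest works are [1] and its successor [6], which treats non-invariant manifolds and obtains smaller tubes from state- and input-dependent coefficients. Other refinements optimize the projection onto the SSM [7] or adapt the order online [8]. These works give constructions and upper bounds. Lower bounds are known for linear systems through Hankel singular values [9], [10], for polynomially mapped manifolds [11], for the metric entropy of fading-memory systems [12], and for diffusion systems with unknown initial states [13]. We know of no earlier result that matches an MPC tube against all nonlinear ROMs or determines the joint dependence on order and horizon.

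Several of our tools are classical. The Borsuk–Ulam argument comes from the theory of nonlinear widths [14]. Revealing a query only after the data have been compressed is the idea behind the indexing problem in communication complexity [15]. The inputs of Section III-B are Riesz products in the form used by Salem and Zygmund [16]. The upper bound uses a linear filter with a static readout, as in Boyd and Chua [17], and compresses it by Hankel-norm approximation [9].

## II. PRELIMINARIES

**Notation**: We write $\|\cdot\|$ for the Euclidean norm and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. The parts $a_\pm=\max\{\pm a,0\}$ and the modulus $|a|$ are taken componentwise. The projection of $a\in\mathbb R$ onto $[-c,c]$ is $\operatorname{sat}(a;c)$. All lemmas are proved in the Appendix.

### A. System Dynamics

Fix $\alpha,\beta,L,b>0$ with $\beta\ge\alpha+4L$, and set
$$\sigma:=b/\beta,\qquad \bar\delta:=L\sigma/\alpha .$$
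A *plant* is a system
$$\dot x=Ax+f(x)+Bu,\qquad x(0)=0, \tag{2}$$
with state $x=(x_r,x_n)\in\mathbb R\times\mathbb R^{n_f-1}$. We split $f=(f_r,f_n)$ and $B=(B_r,B_n)$ accordingly. Inputs are scalar and piecewise continuous, with $|u|\le1$.

**Assumption 1** (Linear Part). $A=\operatorname{diag}(A_r,A_n)$ is in real modal form, with $A_r\le-\alpha$ and $A_n+A_n^\top\preceq-2\beta I$. The eigenvalue $A_r$ is the slowest and is not resonant with those of $A_n$. Also, $\|B\|\le b$.

**Assumption 2** (Nonlinearity). The map $f\in C^\infty$ is $L$-Lipschitz, with $f(0)=0$ and $f'(0)=0$.

**Assumption 3** (Uniformly Stable Tubes). The slow SSM is a $C^1$ graph $x_n=w(x_r)$ over $\mathbb R$, with Lipschitz constant $L_w\le1$. The reduced nonlinearity $f_r(x_r,w(x_r))$ has Lipschitz constant $L_r\le\alpha/2$.

These are the hypotheses of [1], with a fixed margin in the conditions for tube stability. Let $\mathcal P$ be the class of all such plants, of any dimension $n_f$. A plant in $\mathcal P$ is *flat* if $f$ vanishes near the axis $x_n=0$. That axis is then the SSM, and $L_w=L_r=0$.

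### B. SSM Tubes

The SSM model is
$$\dot z_r=A_rz_r+f_r(z_r,w(z_r))+B_ru. \tag{3}$$
By [1, Proposition 1], the bounds $\|x_n-w(x_r)\|\le s$ and $|x_r-z_r|\le\delta$ persist from any time at which they hold, where
$$\begin{aligned}\dot s&=-\big(\beta-(1+L_w)L\big)s+\|B_nu\|+L_w|B_ru|,\\ \dot\delta&=-(\alpha-L_r)\delta+Ls.\end{aligned}$$
Starting from rest, every plant in $\mathcal P$ therefore satisfies
$$s\le 2\sqrt2\,\sigma\le3\sigma,\qquad \dot\delta\le-\tfrac\alpha2\delta+3L\sigma, \tag{4}$$
and every flat plant satisfies
$$\delta(t)\le\frac{\bar\delta}{1-L/\beta},\qquad t\ge0. \tag{5}$$

### C. Problem Statement

**Definition 1.** A *model of order $k\ge1$* is a system
$$\dot z=F(t,z,u),\qquad z(0)=z_0\in\mathbb R^k,\qquad \hat x_r=H(t,z,u),$$
whose solutions exist for all inputs and times. Here $F$ is piecewise continuous in $t$ and locally Lipschitz in $(z,u)$, locally uniformly in $t$. The map $H$ is arbitrary.

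In particular, $z(t)$ depends continuously on $u$ in the supremum norm. We want to determine
$$E_k(T):=\sup_{\text{plant}\in\mathcal P}\ \inf_{\text{model of order }k}\ \sup_{u}\ \sup_{t\le T}\,|x_r(t)-\hat x_r(t)|.$$

Two inputs $u^\pm$ are *indistinguishable at time $t$* if $z^+(t)=z^-(t)$ and $u^+(t)=u^-(t)$. The model then errs by at least $\frac12|x_r^+(t)-x_r^-(t)|$ on one of them. Moreover, any valid enclosure of $x_r$ computed from $(t,z,u)$ must contain both values.

Such inputs will come from the Borsuk–Ulam theorem: every continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ takes the same value at some pair $\pm\theta$.

## III. PREDICTION ERROR LOWER BOUNDS

Our examples are cascades
$$\dot x_r=-\alpha x_r+f_0(x_r,x_n),\qquad \dot x_n=A_nx_n+B_nu,\qquad x(0)=0. \tag{6}$$
The following lemma lets us ignore smoothness and resonances when designing them.

**Lemma 1.** *Let $A_n$ be in real modal form with $A_n+A_n^\top\preceq-2\beta I$, let $\|B_n\|\le b$, and let $f_0$ be $L$-Lipschitz with $f_0(\cdot,0)=0$. For all $T,\varepsilon'>0$, there is a flat plant of the same dimension whose slow state is within $\varepsilon'$ of that of (6) on $[0,T]$, for every input.*

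### A. Discarding Four States

In the first example, the input writes a vector into the fast modes and afterwards selects one of its entries. It then pushes the plant off the SSM, where the selected entry is amplified until it fills the tube.

**Theorem 1.** *Let $L>\alpha$, $k\ge1$, $\varepsilon\in(0,1)$ and $\Delta>0$. There are a flat plant with $k+4$ states and diagonal $A$, and a time $T$, with the following property. Every model of order $k$ has two inputs, constant on each interval $[\ell\Delta,(\ell+1)\Delta)$, that are indistinguishable at time $T$ and give*
$$x_r^+(T)\ge(1-\varepsilon)\bar\delta,\qquad x_r^-(T)\le-(1-\varepsilon)\bar\delta. \tag{7}$$

On the same plant, (5) bounds the error of the one-state SSM model by $\bar\delta/(1-L/\beta)$ for all inputs and times.

*Proof.* **Part I. Fast modes and inputs:** Let $\eta=\varepsilon/5$ and $N=k+1$, and write $x_n=(g,q,p)\in\mathbb R\times\mathbb R\times\mathbb R^N$. Let $A_n$ be diagonal with distinct entries, the first equal to $-\beta$ and the others smaller. Let $B_n$ have first entry $(1-\eta)b$, no zero entry, and norm at most $b$.

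The sampled fast subsystem is controllable, since its state matrix is diagonal with distinct entries and its input vector has no zero entry. With $t_1=(N+2)\Delta$, there is thus a linear map $a\mapsto v_a$ into held inputs on $[0,t_1)$ such that $v_a$ steers $x_n$ from $0$ to $a$. Choose $\rho>0$ so that $|v_a|\le\eta$ whenever $\|a\|\le\rho$.

For a unit vector $\theta\in\mathbb R^N$ and $j\in\{1,\dots,N\}$, let $u_{\theta,j}$ consist of $v_{(0,0,\rho\theta)}$, then $v_{(0,\rho j/N,0)}$, then the constant $1$. Up to time $2t_1$ we have $|g|\le\eta\sigma$. At time $2t_1+r$ with $r\ge0$,
$$g=(1-\eta)\sigma(1-e^{-\beta r}),\qquad (q,p)=y^0(r)+D(r)(j,\theta).$$
Here $y^0$ is the step response, and $D(r)$ is an invertible diagonal matrix. Both are smooth in $r$ and independent of $(j,\theta)$.

**Part II. Nonlinearity:** On the slab $\eta\sigma\le g\le2\eta\sigma$, the first formula defines $r$ as a smooth function of $g$. Hence
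$$\pi(x_n):=D(r)^{-1}\big((q,p)-y^0(r)\big)$$
is smooth on the slab, and it equals $(j,\theta)$ while the response to $u_{\theta,j}$ crosses the slab.

Choose $K\in C_c^\infty(\mathbb R^{N+1})$ with $K(j,\theta)=\theta_j$ for all such pairs. Choose a nonzero smooth function $\varphi\ge0$ with compact support in $(\eta\sigma,2\eta\sigma)$, and define
$$f_0(x)=\varphi(g)K(\pi(x_n))+L\operatorname{sat}\big(x_r;(g-2\eta\sigma)_+\big).$$
The first term, extended by zero, is a smooth compactly supported function of $x_n$. We scale $\varphi$ so that it is $L$-Lipschitz. On each of the half-spaces $g\le2\eta\sigma$ and $g\ge2\eta\sigma$, one of the two terms vanishes. Thus $f_0$ is $L$-Lipschitz, and $f_0(\cdot,0)=0$.

**Part III. Amplification:** Under $u_{\theta,j}$, the slow state is zero until the slab is reached. It leaves the slab with the value $c\theta_j$, where $c>0$ and the exit time do not depend on $(j,\theta)$. From then on, its equation is odd in $x_r$ and independent of $(j,\theta)$. For $x_r>0$ it reads
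$$\dot x_r=\min\{(L-\alpha)x_r,\ L(g-2\eta\sigma)-\alpha x_r\}.$$
Positive solutions stay positive, and $L(g-2\eta\sigma)\to\alpha(1-3\eta)\bar\delta$. For large $t$ and $0<x_r\le(1-4\eta)\bar\delta$, we therefore have $\dot x_r\ge\min\{(L-\alpha)x_r,\alpha\eta\bar\delta/2\}$.

So the solution with exit value $c/\sqrt N$ is at least $(1-4\eta)\bar\delta$ at some time $T$. By comparison and oddness, the inputs $u_{\pm\theta,j}$ give $\pm x_r(T)\ge(1-4\eta)\bar\delta$ whenever $\theta_j\ge N^{-1/2}$. We fix the plant by applying Lemma 1 with $\varepsilon'=\eta\bar\delta$.

**Part IV. Indistinguishability:** Given a model, the state $z(t_1)$ is a continuous function of $\theta$ and does not depend on $j$. It thus agrees at some pair $\pm\theta$. After replacing $\theta$ by $-\theta$ if necessary, some entry satisfies $\theta_j\ge N^{-1/2}$. The inputs $u^\pm=u_{\pm\theta,j}$ coincide from time $t_1$ on, and so do the model states. Part III gives (7). ∎

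### B. A Persistent Hidden Signal

Theorem 1 hides one tiny signal and waits for it to grow. To treat $L=\alpha$ and to find the correct horizon, we need a signal of size $\sigma/\sqrt k$ that stays hidden indefinitely.

Fix $\eta\in(0,1/2]$, and let $N=k+3$ and $\tau=(\ln2)/\beta$. We call $[\ell\tau,(\ell+1)\tau)$ *round $\ell$*. For a large $\Omega\in(2\pi/\tau)\mathbb N$, take the fast subsystem
$$\dot g=-\beta g+(1-\eta)bu,\qquad \dot y_j=(-\beta+\mathrm i3^j\Omega)y_j+\frac{\eta b}{2\sqrt N}u,\quad 1\le j\le4N. \tag{8}$$
It has $8k+25$ real states and meets the conditions of Lemma 1. Split $y$ into four blocks $y^1,\dots,y^4\in\mathbb C^N$, and define
$$p=\frac{|y^1|-|y^2|}{\sqrt2},\qquad q=\frac{|y^3|-|y^4|}{\sqrt2},\qquad h(y)=\frac{\|p+q\|-\|p-q\|}2 .$$
The map $y\mapsto(p,q)$ is 1-Lipschitz. By the parallelogram law, so is $h$.

Let $\theta(t),\theta'(t)\in\mathbb R^N$ have norm at most one and be constant on each round. With $a=(\theta_+,\theta_-,\theta'_+,\theta'_-)/\sqrt2\in\mathbb R^{4N}$, we apply
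$$u(t)=1-\eta+\frac\eta2\operatorname{Im}\prod_{j=1}^{4N}\big(1+\mathrm ia_j\sin(3^j\Omega t)\big). \tag{9}$$

**Lemma 2.** *The input (9) satisfies $|u|\le1$ and equals $1-\eta$ at multiples of $\tau$. Let $\dot P=\beta(\theta-P)$ and $\dot Q=\beta(\theta'-Q)$, with $P(0)=Q(0)=0$. Then, for all $t\ge0$,*
$$\|(g,p,q)-(\bar g,\rho P,\rho Q)\|\le C/\Omega,$$
*where $\bar g(t)=(1-\eta)^2\sigma(1-e^{-\beta t})$, $\rho=\eta^2\sigma/(16\sqrt N)$, and $C$ depends only on $b$ and $N$.*

We now write a new direction into $p$ in every round, with a sign that the model loses. One round later we copy that direction, without the sign, into $q$. The function $h$ recovers the sign.

**Proposition 1.** *Let $\phi:\mathbb R^3\to\mathbb R$ be 1-Lipschitz with $\phi(\cdot,0,0)=0$, and let $T,\varepsilon'>0$. There is a flat plant with $8k+26$ states such that every model of order $k$ has inputs $u^\pm$ that are indistinguishable at all multiples of $\tau$ and satisfy $|x_r^\pm-X^\pm|\le\varepsilon'$ on $[0,T]$. Here*
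$$\dot X^\pm=-\alpha X^\pm+L\phi(X^\pm,\bar g,\pm\bar h),\qquad X^\pm(0)=0, \tag{10}$$
*for a continuous function $\bar h\ge0$ with*
$$\bar h(t)\ge h_0:=\frac{\eta^2\sigma}{400\sqrt k},\qquad t\ge2\tau.$$

*Proof.* Use (6) with the fast subsystem (8) and $f_0=L\phi(x_r,g,h(y))$. In round $\ell$, let $u^\pm$ be (9) with $(\theta,\theta')=(\pm\theta_\ell,\theta_{\ell-1})$. Here $\theta_{-1}=0$, and the unit vectors $\theta_0,\theta_1,\dots$ are chosen below. Let $P,Q$ be the signals of Lemma 2 for $u^+$. Those for $u^-$ are then $-P,Q$.

Extend $P$ by zero to negative times and write $P_\ell=P(\ell\tau)$. Then
$$Q(t)=P(t-\tau),\qquad P_{\ell+1}=\tfrac12(P_\ell+\theta_\ell).$$

Suppose that the two model states agree at time $\ell\tau$. With $\theta'=\theta_{\ell-1}$ fixed, the model state at the end of the round is a continuous function of $\theta$. The orthogonal complement of $\{P_{\ell-1},\theta_{\ell-1}\}$ has dimension at least $k+1$. It therefore contains a unit vector $\theta_\ell$ such that $\pm\theta_\ell$ give the same model state at time $(\ell+1)\tau$. By induction, $u^\pm$ are indistinguishable at all multiples of $\tau$.

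This choice implies $\theta_\ell\perp P_\ell$, so $\|P_{\ell+1}\|^2\ge1/4$. In round $\ell$, put $r=e^{-\beta(t-\ell\tau)}\in[1/2,1]$. Orthogonality gives
$$\begin{aligned}\langle P,Q\rangle&=\big\langle rP_\ell+(1-r)\theta_\ell,\ rP_{\ell-1}+(1-r)\theta_{\ell-1}\big\rangle\\&=\tfrac r2\big(r\|P_{\ell-1}\|^2+(1-r)\|\theta_{\ell-1}\|^2\big).\end{aligned}$$
This is nonnegative, and for $\ell\ge2$ it is at least $\frac r2(1-\frac{3r}4)\ge\frac18$.

Set $\bar h=\frac\rho2(\|P+Q\|-\|P-Q\|)$. Since $\|P\|,\|Q\|\le1$, we have $\|P+Q\|+\|P-Q\|\le2\sqrt2$, and hence $\bar h\ge\rho\langle P,Q\rangle/\sqrt2\ge0$. For $t\ge2\tau$, the bound $N\le4k$ yields $\bar h\ge\eta^2\sigma/(256\sqrt{2k})\ge h_0$.

By Lemma 2, $(g,h(y))$ is within $C/\Omega$ of $(\bar g,\pm\bar h)$, whatever the model. For large $\Omega$, Gronwall's inequality puts the slow states of the cascade within $\varepsilon'/2$ of $X^\pm$ on $[0,T]$. Lemma 1, with tolerance $\varepsilon'/2$, completes the proof. ∎

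**Theorem 2.** *Let $L\ge\alpha$, $k\ge1$ and $\varepsilon\in(0,1)$. There are a flat plant with $8k+26$ states and a time $T$ such that every model of order $k$ has inputs that are indistinguishable at $T$ and satisfy (7). One can take $T\le C(1+\ln k)$ if $L>\alpha$ and $T\le Ck$ if $L=\alpha$, with $C=C(\alpha,\beta,L,\varepsilon)$.*

*Proof.* Let $\eta=\varepsilon/4$ and $D=(1-\eta)^2\bar\delta$. For an angle $\vartheta\in(0,\pi/2)$, take
$$\phi(x,g,h)=\operatorname{sat}(x\cos\vartheta+h\sin\vartheta;\,g_+).$$
This is the median of three 1-Lipschitz functions, so it is 1-Lipschitz. In (10) we have $X^+\ge0$ and $X^-=-X^+$. Once $e^{-\beta t}\le\eta/2$, which implies $t\ge2\tau$, and as long as $X^+\le(1-\eta)D$,
$$\dot X^+\ge\min\big\{\tfrac12\alpha\eta D,\ (L\cos\vartheta-\alpha)X^++Lh_0\sin\vartheta\big\}.$$

If $L>\alpha$, choose $L\cos\vartheta=(L+\alpha)/2$. Integrating the reciprocal of the right-hand side shows that $X^+$ reaches $(1-\eta)D$ in time $O(1+\ln(D/h_0))=O(1+\ln k)$.

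If $L=\alpha$, choose $\sin\vartheta=h_0/D<1/2$. Then $(1-\cos\vartheta)D\le2h_0^2/(3D)$, so the second entry of the minimum is at least $Lh_0^2/(3D)$. The same level is reached in time $O(k)$.

In both cases, $X^+$ cannot fall below that level again, and the time bound does not depend on the model. Let $T$ be the next multiple of $\tau$ after this bound, and apply Proposition 1 with $\varepsilon'=\eta\bar\delta$. Since $(1-\eta)^3-\eta\ge1-\varepsilon$, (7) follows. ∎

## IV. MINIMAX ERROR DYNAMICS

We now build a model that matches the lower bounds. It has one state for the slow mode and $k-1$ states for a summary of the past. The first lemma compresses any dissipative linear system at a rate independent of its dimension.

**Lemma 3.** *Let $\dot\Xi=\mathcal A\Xi+\mathcal B\mu$, $\Xi(0)=0$, be a real finite-dimensional system with $\mathcal A+\mathcal A^\top\preceq-\kappa I$ and $\kappa>0$. For every $k\ge1$, there is a linear filter with input $\mu$, state $\zeta$ of dimension at most $k-1$, $\zeta(0)=0$, and a matrix $M$, such that*
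$$\|\Xi(t)-M\zeta(t)\|\le\frac{2\|\mathcal B\|_F}{\kappa\sqrt k}\,\sup_{t'\le t}\|\mu(t')\|.$$

The next lemma extends this to the nonlinear fast subsystem, driven by the input and by a prescribed slow path.

**Lemma 4.** *Fix a plant in $\mathcal P$, $k\ge1$ and $\bar v>0$, and let $\kappa=\beta-L$. There are a linear filter with input $(u,v)$, state $\zeta$ of dimension at most $k-1$ and $\zeta(0)=0$, and a Lipschitz map $W$, with the following property. If $\dot z_r=v$, $z_r(0)=0$ and $|v|\le\bar v$, then the solution of*
$$\dot{\tilde x}_n=A_n\tilde x_n+f_n(z_r,\tilde x_n)+B_nu,\qquad\tilde x_n(0)=0, \tag{11}$$
*satisfies, for all inputs and times,*
$$\|\tilde x_n-W(z_r,\zeta)\|\le\frac{2\beta}{\kappa^2\sqrt k}\Big(b+\bar v\sqrt{L/\kappa}\Big). \tag{12}$$

The effect of this error on the slow state is described by the increasing function $G$ defined by
$$\dot G=-\alpha G+L\sqrt{1+G^2},\qquad G(0)=0.$$

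**Proposition 2.** *For every plant in $\mathcal P$ and every $k\ge1$, there is a time-invariant model of order $k$, with state $(z_r,\zeta)$, such that $|x_r(t)-z_r(t)|\le72\,\sigma G(t)/\sqrt k$ for all inputs and times.*

*Proof.* By (4), the plant satisfies $|f_r(x)|\le\frac\alpha2|x_r|+3L\sigma$. Its slow equation then gives $\frac\alpha2|x_r|\le b+3L\sigma$, so $|f_r(x)|\le b+6L\sigma\le5b/2$. Hence
$$\bar f:=\big(\operatorname{sat}(f_r;5b/2),\,f_n\big)$$
is $L$-Lipschitz and agrees with $f$ along all trajectories of the plant.

Take the filter of Lemma 4 with $\bar v=7b$, and drive it by $u$ and
$$\dot z_r=v:=A_rz_r+\bar f_r\big(z_r,W(z_r,\zeta)\big)+B_ru,\qquad z_r(0)=0.$$
This defines a model with a Lipschitz vector field. It satisfies $|A_rz_r|\le7b/2$, so $|v|\le7b$ as required. Since $\kappa\ge3\beta/4$ and $L/\kappa\le1/3$, the bound (12) is at most
$$\tfrac{32}9\big(1+\tfrac7{\sqrt3}\big)\sigma/\sqrt k\le\nu:=18\sigma/\sqrt k.$$

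Let $\hat x=(z_r,W(z_r,\zeta))$ and $\tilde x=(z_r,\tilde x_n)$, with $\tilde x_n$ from (11). The error $d=x-\tilde x$ obeys
$$\dot d=Ad+\bar f(x)-\bar f(\hat x)+\big(0,\,f_n(\hat x)-f_n(\tilde x)\big).$$
Put $R=\|d\|$ and $m=\|d_n\|\le R$. The points $\hat x$ and $\tilde x$ differ only in the fast coordinates, so $\|x-\hat x\|^2\le R^2+\nu^2+2\nu m$. Concavity of the square root gives $R\|x-\hat x\|\le R\sqrt{R^2+\nu^2}+\nu m$. Using $\beta-\alpha\ge L$, we obtain
$$R\dot R\le-\alpha R^2+LR\sqrt{R^2+\nu^2}+L(2\nu m-m^2).$$
The last bracket satisfies
$$2\nu m-m^2\le2\nu\min\{R,\nu\}\le\frac{15\nu^2R}{2R+5\nu}\le R\Big(\sqrt{R^2+16\nu^2}-\sqrt{R^2+\nu^2}\Big).$$
Thus $\dot R\le-\alpha R+L\sqrt{R^2+16\nu^2}$ almost everywhere. By comparison, $R\le4\nu G$. ∎

The following theorem combines the two directions.

**Theorem 3.** *Let $e_k$ solve (1). For all $k\ge1$ and $T\ge5/\beta$,*
$$10^{-4}\,e_k(T)\le E_k(T)\le78\,e_k(T).$$

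*Proof.* The function $e_k$ is increasing, since it solves a scalar autonomous equation and has positive initial slope.

**Part I. Upper bound:** Let $t_*=\inf\{t\ge0:1+G(t)^2\ge k\}\in[0,\infty]$. Up to $t_*$ we have $e_k=\sigma G/\sqrt k$, so the model of Proposition 2 has error at most $72e_k$. After $t_*$ we have $\dot e_k=-\alpha e_k+L\sigma$, and hence $e_k(t)\ge\bar\delta(1-e^{-\alpha(t-t_*)})$.

At time $t_*$, switch the equation for $z_r$ to the SSM model (3). By (4), for $t\ge t_*$,
$$|x_r-z_r|\le72e_k(t_*)+6\bar\delta\big(1-e^{-\alpha(t-t_*)/2}\big)\le78e_k(t).$$

**Part II. Lower bound:** Apply Proposition 1 with $\eta=1/2$ and
$$\phi(x,g,h)=\min\Big\{g_+,\sqrt{x_+^2+h_+^2}\Big\}.$$
Since $\bar h\ge0$, we have $X^-\equiv0$ and $X^+\ge0$. Let $c=1/1600$. For $t\ge2\tau$, we have $\bar g\ge3\sigma/16\ge c\sigma$ and $\bar h\ge c\sigma/\sqrt k$. Equation (1) is homogeneous in $(e_k,\sigma)$, so comparison gives $X^+(t)\ge c\,e_k(t-2\tau)$.

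Evaluating at the last multiple of $\tau$ in $[0,T]$ and letting $\varepsilon'\to0$ yields
$$E_k(T)\ge\tfrac c2\,e_k(T-3\tau).$$
The right-hand side of (1) has slope at most $L$ in $e_k$. Comparing the solutions that start from $e_k(T-3\tau)$ and from $0$, we get
$$e_k(T)\le e_k(3\tau)+e^{3L\tau}e_k(T-3\tau)\le3e_k(T-3\tau),$$
where we used $T\ge6\tau$ and $e^{3L\tau}\le8^{1/4}<2$. Therefore $E_k(T)\ge e_k(T)/9600$. ∎

**Corollary 1.** *Let $T\ge5/\alpha$ and $0<\varepsilon\le\frac12\cdot10^{-4}\min\{1,\alpha/L\}$. Up to factors depending only on $L/\alpha$, the least order $k$ with $E_k(T)\le\varepsilon\bar\delta$ is*
$$\varepsilon^{-2}\ \ \text{if }L<\alpha,\qquad \varepsilon^{-2}\alpha T\ \ \text{if }L=\alpha,\qquad \varepsilon^{-2}e^{2(L-\alpha)T}\ \ \text{if }L>\alpha.$$

*Proof.* Let $k_0=(\alpha G(T)/(\varepsilon L))^2$, which exceeds one because $G(T)\ge(1-e^{-5})L/\alpha$. Since $e_k\le\sigma G/\sqrt k$, any $k\ge78^2k_0$ suffices.

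Conversely, $E_k(T)\le\varepsilon\bar\delta$ implies $e_k(T)\le10^4\varepsilon\bar\delta\le\frac12\min\{\bar\delta,\sigma\}$. This excludes $k=1$, as $e_1(T)=(1-e^{-\alpha T})\bar\delta$. Hence $e_k^2+\sigma^2/k<\sigma^2$ on $[0,T]$, so $e_k(T)=\sigma G(T)/\sqrt k$ and $k\ge10^{-8}k_0$.

It remains to estimate $G$, which depends only on $\alpha t$ and $L/\alpha$. If $L<\alpha$, it increases to $L/\sqrt{\alpha^2-L^2}$. If $L=\alpha$, then $\dot G=\alpha/(G+\sqrt{1+G^2})$, which gives $G^2\le\alpha t\le G^2+G$. If $L>\alpha$, then $(L-\alpha)G\le\dot G\le(L-\alpha)G+L$. ∎

## V. DISCUSSION

### A. Consequences for Robust Reduced-Order MPC

The tubes of [1] are stable when $L_r<\alpha$ and $(1+L_w)L<\beta$. Their advantage over a plain contraction estimate is that they allow $L\ge\alpha$. This is exactly the regime in which added states fail to remove the worst-case error on long horizons. Theorem 2 and Proposition 2 give, for every $k$,
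$$\sup_TE_k(T)\ge\bar\delta\quad\text{if }L\ge\alpha,\qquad\quad \sup_TE_k(T)\le\frac{72L\sigma}{\sqrt{k(\alpha^2-L^2)}}\quad\text{if }L<\alpha.$$

The lower bounds concern the actual error, so a sharper certificate cannot avoid them. State- and input-dependent radii, as in [6], can be much smaller for particular plants and plans. On the plants above, however, any valid radius must reach $(1-\varepsilon)\bar\delta$ for some plan. Asymmetric enclosures fare no better, once the states that generate them are counted in $k$.

### B. Scope

All results concern open-loop prediction within one plan, which is the setting of the tubes in [1]. They do not limit what feedback within the horizon can achieve. The hard plants depend on $k$ and on the tolerance or horizon, and their nonlinearities are smooth but not analytic.

Theorem 1 holds for every sampling period but gives no bound on the horizon. The rates in Theorems 2 and 3 use high-frequency modes and inputs, and we do not claim them for a fixed sampling period.

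Order counts states and ignores evaluation cost. The readout $W$ may be expensive, so Proposition 2 establishes sharpness of the lower bound without providing a real-time scheme. The constants in Theorem 3 have not been optimized.

## VI. CONCLUSION

For single-input plants with one slow mode and uniformly stable SSM tubes, the scalar equation (1) gives the best worst-case accuracy of any ROM on horizons $T\ge5/\beta$, up to absolute constants. For $L\ge\alpha$ and long horizons, no fixed order improves on the steady-state tube of [1] for flat plants by more than the factor $1-L/\beta$ in the worst case. For $L>\alpha$, a large improvement on a finite horizon requires a number of states exponential in that horizon.

## VII. APPENDIX

*Proof of Lemma 1.* We have $|f_0(x)|\le L\|x_n\|$. For $\varrho>0$, the function $f_0-\operatorname{sat}(f_0;2L\varrho)$ is $L$-Lipschitz and vanishes for $\|x_n\|\le2\varrho$. Let $f_r$ be its convolution with a smooth probability density supported in the ball of radius $\varrho$. Then $f_r$ is smooth and $L$-Lipschitz, vanishes for $\|x_n\|\le\varrho$, and satisfies $|f_r-f_0|\le3L\varrho$.

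Set $f_n=0$ and $B_r=0$. Choose $A_r\in[-\alpha-\varrho,-\alpha]$ outside the countable set of rational combinations of the real parts of the fast eigenvalues. This excludes every resonance between the slow and fast spectra, so for small $\varrho$ we obtain a flat plant in $\mathcal P$.

Solutions of (6) satisfy $\|x_n\|\le\sigma$ and $|x_r|\le\bar\delta$. By Gronwall's inequality, the two slow states differ by $O(\varrho)$ on $[0,T]$, uniformly in the input. ∎

*Proof of Lemma 2.* Since $\|a\|\le1$, the product in (9) has modulus at most $\prod_j(1+a_j^2)^{1/2}\le e^{1/2}<2$. Hence $|u|\le1$. All the sines vanish at multiples of $\tau$.

The integers $\sum_jc_j3^j$ with $c_j\in\{-1,0,1\}$ are distinct. Expanding the product therefore shows that, on each period $[2\pi l/\Omega,2\pi(l+1)/\Omega]$, the mean of $u$ is $1-\eta$ and the mean of $\mathrm ie^{-\mathrm i3^j\Omega t}u$ is $\eta a_j/4$. Thus $Y_j=\mathrm ie^{-\mathrm i3^j\Omega t}y_j$ satisfies
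$$\dot Y_j=-\beta Y_j+2\beta\rho a_j+r_j(t),$$
where $|r_j|\le2b$ and $r_j$ has zero mean on each period.

The primitive of $r_j$ is bounded by $4\pi b/\Omega$. Integration by parts gives $|Y_j-2\rho\bar a_j|\le8\pi b/\Omega$, where $\dot{\bar a}=\beta(a-\bar a)$ and $\bar a(0)=0$. The same argument gives $|g-\bar g|\le8\pi b/\Omega$.

Since $\bar a_j\ge0$, the modulus $|y_j|=|Y_j|$ is also within $8\pi b/\Omega$ of $2\rho\bar a_j$. Finally, the blocks of $\bar a$ satisfy $\bar a^1-\bar a^2=P/\sqrt2$ and $\bar a^3-\bar a^4=Q/\sqrt2$. ∎

*Proof of Lemma 3.* Let $\mathcal A_0=\mathcal A+\frac\kappa4I$, so that $\|e^{\mathcal A_0r}\|\le e^{-\kappa r/4}$, and let $\mathcal C=(-\mathcal A_0-\mathcal A_0^\top)^{1/2}$. The observability operator $\mathcal O\Xi=(r\mapsto\mathcal Ce^{\mathcal A_0r}\Xi)$ is an isometry into $L^2(0,\infty)$. The reachability operator is $\mathcal R\gamma=\int_0^\infty e^{\mathcal A_0r}\mathcal B\gamma(r)\,dr$. The singular values of the Hankel operator $\Gamma=\mathcal O\mathcal R$ thus satisfy
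$$k\,\sigma_k(\Gamma)^2\le\sum_i\sigma_i(\Gamma)^2=\int_0^\infty\|e^{\mathcal A_0r}\mathcal B\|_F^2\,dr\le\frac{2\|\mathcal B\|_F^2}\kappa .$$

We use the Hankel-norm approximation theorem [9]: for a stable real system with Hankel operator $\Gamma$, there is a stable real system $(\hat A,\hat B,\hat C)$ of order at most $k-1$ whose Hankel operator $\hat{\mathcal O}\hat{\mathcal R}$ is within $\sigma_k(\Gamma)$ of $\Gamma$ in operator norm. With $M=\mathcal O^*\hat{\mathcal O}$,
$$\|\mathcal R-M\hat{\mathcal R}\|=\|\mathcal O^*(\Gamma-\hat{\mathcal O}\hat{\mathcal R})\|\le\sigma_k(\Gamma).$$

Take the filter $\dot\zeta=(\hat A-\frac\kappa4I)\zeta+\hat B\mu$. Let $\gamma(r)=e^{-\kappa r/4}\mu(t-r)$ for $r\le t$, and zero otherwise. Then $\Xi(t)=\mathcal R\gamma$, $\zeta(t)=\hat{\mathcal R}\gamma$, and $\|\gamma\|_{L^2}^2\le\frac2\kappa\sup\|\mu\|^2$. The claim follows. ∎

*Proof of Lemma 4.* Extend all signals by zero to negative times. Write $\tilde x_n=\xi+\omega$, where
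$$\dot\xi=A_n\xi+B_nu,\qquad \dot\omega=A_n\omega+f_n(z_r,\xi+\omega).$$

**Part I. Dependence on the past:** For a compactly supported integrable $\gamma:[0,\infty)\to\mathbb R^{n_f}$, let $\mathcal N[\gamma]$ be the value at time zero of the solution of
$$\dot\omega(t)=A_n\omega+f_n\big(\gamma(-t)+(0,\omega)\big)$$
that vanishes in the remote past. This equation contracts at rate $\kappa=\beta-L$, so
$$\|\mathcal N[\gamma]-\mathcal N[\gamma']\|\le L\int_0^\infty e^{-\kappa r}\|\gamma(r)-\gamma'(r)\|\,dr.$$
By density, $\mathcal N$ extends to $L^1(e^{-\kappa r}dr)$ with the same bound.

For $Y\in L^2(0,\infty;\mathbb R^{n_f})$, define $\Phi(z_r,Y)=\mathcal N[r\mapsto(z_r,0)+e^{\kappa r/2}Y(r)]$. This map is Lipschitz, with constant $L/\sqrt\kappa$ in $Y$ by the Cauchy–Schwarz inequality. We have $\omega(t)=\Phi(z_r(t),Y_t)$ for the weighted history
$$Y_t(r)=e^{-\kappa r/2}\big(z_r(t-r)-z_r(t),\ \xi(t-r)\big).$$

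**Part II. A large linear memory:** These histories are bounded by $e^{-\kappa r/2}(\bar vr+\sigma)$. They are uniformly Lipschitz in $r$, since $|v|\le\bar v$ and $\|\dot\xi\|\le\|A_n\|\sigma+b$. By the Arzelà–Ascoli and dominated convergence theorems, they form a relatively compact subset of $L^2$.

Let $\psi(r)\in\mathbb R^J$ collect the first $J$ orthonormal Laguerre functions, and let $\chi(t)=\int_0^\infty\psi(r)Y_t(r)^\top dr$. Orthogonal expansions converge uniformly on compact sets. For any $\varepsilon'>0$, we can thus fix $J$ so that $\|Y_t-\chi(t)^\top\psi\|_{L^2}\le\varepsilon'$ for all histories.

The span of these functions is closed under differentiation, so $\psi'=S\psi$ for a matrix $S$. Integrating $(\psi\psi^\top)'$ gives $S+S^\top=-\psi(0)\psi(0)^\top$. The history satisfies
$$\partial_tY_t=-\partial_rY_t-\tfrac\kappa2Y_t-e^{-\kappa r/2}(v,0),\qquad Y_t(0)=(0,\xi).$$
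Integration by parts then yields
$$\dot\chi=\big(S-\tfrac\kappa2I\big)\chi+\psi(0)(0,\xi)^\top-c\,(v,0)^\top,$$
where $c=\int_0^\infty e^{-\kappa r/2}\psi(r)\,dr$. By Bessel's inequality, $\|c\|^2\le1/\kappa$.

**Part III. Compression:** The vector $\Xi=(\xi,\sqrt L\chi)$ is the state of a linear system driven by $(u,v)$. For zero inputs, completing the square gives $\frac d{dt}\|\chi\|_F^2\le\|\xi\|^2-\kappa\|\chi\|_F^2$. Consequently,
$$\tfrac d{dt}\|\Xi\|^2\le-(2\beta-L)\|\xi\|^2-\kappa L\|\chi\|_F^2\le-\kappa\|\Xi\|^2,$$
so Lemma 3 applies.

Let $b'=\bar v\sqrt{L/\kappa}$ and scale the input as $\mu=(\sqrt b\,u,\sqrt{b'}\,v/\bar v)$. Then $\|\mu\|^2\le b+b'$ and $\|\mathcal B\|_F^2\le b+b'$, regardless of $J$ and $n_f$. Lemma 3 gives a filter with
$$\|\Xi-M\zeta\|\le\frac{2(b+b')}{\kappa\sqrt k}.$$

Write $M\zeta=(\hat\xi,\sqrt L\hat\chi)$ and define $W(z_r,\zeta)=\hat\xi+\Phi(z_r,\hat\chi^\top\psi)$. This map is Lipschitz, and
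$$\|\tilde x_n-W\|\le\|\xi-\hat\xi\|+\frac L{\sqrt\kappa}\big(\|\chi-\hat\chi\|_F+\varepsilon'\big)\le\sqrt{\frac\beta\kappa}\,\|\Xi-M\zeta\|+\frac{L\varepsilon'}{\sqrt\kappa}.$$
Since $\sqrt{\beta/\kappa}<\beta/\kappa$, a sufficiently small $\varepsilon'$ gives (12). ∎
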